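# Optimization of Linear Multi-Agent Systems from Local Measurements: An Internal Model Principle for the Communication Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed feedback optimization steers a multi-agent plant to an optimal steady state using measurements and messages. We determine the communication this task requires when the plant is stable and linear and each agent has a private, smooth, strongly convex cost of its own input and measurement. Communication is counted in channels, each carrying one real number per control period. Controllers may be nonlinear and of any finite order, but must be smooth and locally exponentially stable, and must bring the plant to rest.

For every $\gamma\ge0$ below the inverse condition number of the costs, relative accuracy $\gamma$ is attainable if and only if the steady-state gain is within $\gamma$ of a matrix that obeys a conservation law on the communication graph. A time-invariant gradient controller then attains it. Two sharp thresholds follow. For $N$ agents with scalar signals and almost every gain, exact optimization needs $(2+o(1))\sqrt N$ channels at the busiest agent, and one graph of that degree serves all plants. For a shared output of rank $r$ that every agent can move in all $r$ directions, the error can be made arbitrarily small precisely when the graph is $2r$-edge-connected, and zero precisely when it has $2r$ edge-disjoint spanning trees.

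## I. Introduction

Feedback optimization drives a plant to a steady state of minimum cost, using output measurements in place of knowledge of the disturbances [2], [3]. In a multi-agent plant, the costs, sensors and actuators belong to different agents. Mehrnoosh and Bianchin [1] describe this situation by two layers, a physical system and a communication graph, and propose feedback distributed gradient descent (F-DGD). In their method, every agent measures the whole output and sends a copy of the whole input vector to its neighbors. They leave local measurements and exact convergence as open problems. Behind both lies a question that no single algorithm settles: how must the communication layer be related to the physical layer for the optimum to be reachable?

The literature mostly gives sufficient conditions. There are saddle-point designs [4], [5], designs for aggregative costs [6], and model-free designs [7]. Wang et al. [8] avoid communication by keeping only the diagonal of the steady-state gain, and bound the resulting error. Negative results cover particular classes, such as local voltage controllers [9] and algorithms that exchange one vector through a graph Laplacian [10]. To our knowledge, no necessary and sufficient condition is available for a general plant and graph.

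Several of our tools come from other fields. Treating equilibrium messages as a certificate of optimality goes back to mechanism design [11], and bounding smooth communication by differentiation goes back to Abelson [12]. Local linear equations on a graph are studied as normal realizations in coding theory [13] and as rank-structured representations in numerical linear algebra [14]. Our main theorem is analogous to the internal model principle [15]. Here the modeled object is the steady-state gain of the plant, and the model must fit into the communication network.

We make three contributions, all under the assumptions of Section II. First, we characterize the attainable accuracies below the inverse condition number, for every plant and graph (Theorem 4.2). The converse applies to nonlinear periodic controllers that know the plant and may signal through it. Second, for scalar agents we find the number of channels per agent that almost every plant requires, including its leading constant (Theorem 5.1). This number grows as $2\sqrt N$, although cut arguments give only a constant. Third, for a shared output that each agent can move fully, we identify the graphs on which the steady-state error can be made arbitrarily small but cannot be removed (Theorem 5.2).

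Section II states the problem, and Section III constructs the controller. Section IV proves its convergence and the matching converse. Section V derives the two thresholds, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The $j$-th largest singular value is $\sigma_j$, taken to be zero when $j$ exceeds the rank. A matrix is Schur if its eigenvalues lie in the open unit disk.

## II. Problem Setting

### A. The plant

Let $\mathcal V=\{1,\dots,N\}$, with $N\ge2$, be the set of agents. The plant is
$$x^{k+1}=Ax^k+Bu^k+Eq,\qquad y^k=Cx^k+Du^k,\tag{1}$$
where $q$ is an unknown constant disturbance. The input $u=(u_1,\dots,u_N)\in\mathbb R^m$ and the output $y=(y_1,\dots,y_N)\in\mathbb R^p$ are partitioned. Agent $i$ sets $u_i\in\mathbb R^{m_i}$ and measures $y_i\in\mathbb R^{p_i}$.

**Assumption 1 (Stability of the plant).** The matrix $A$ is Schur.

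A constant input $u$ produces the steady-state output $Gu+Hq$, where $G=C(I-A)^{-1}B+D$ and $H=C(I-A)^{-1}E$.

**Remark 1 (Output model).** No sparsity is assumed, and measurements may overlap. The global output of [1] is the case $y_1=\dots=y_N$.

### B. Distributed controllers and their communication

The *control graph* $\mathcal G=(\mathcal V,\mathcal E)$ is an undirected multigraph without loops. Its edges are called *channels*. A channel carries one real number per period, in a direction chosen by the designer. For example, exchanging an $m$-vector in both directions takes $2m$ parallel channels.

A *controller* repeats a fixed schedule every $\tau\ge1$ sampling steps, using each channel once. Agent $i$ holds a private cost $\Phi_i$ and enters the period with a state $s_i$ of fixed finite dimension. During the period it produces input values, numbers to send, and its next state. Each of these is a function of $s_i$, of $\Phi_i$, and of the measurements and numbers that the agent received earlier in the period.

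These functions may be designed with full knowledge of the plant matrices and of $\mathcal G$. They do not depend on $q$ or on the other agents' costs. The resulting update of $(x,s_1,\dots,s_N)$ over one period is the *period map*.

### C. Control objective

**Assumption 2 (Local costs).** Each $\Phi_i:\mathbb R^{m_i}\times\mathbb R^{p_i}\to\mathbb R$ is $\nu$-strongly convex and has an $L$-Lipschitz gradient, for known constants $0<\nu\le L$.

Let $\Phi(u,y)=\sum_i\Phi_i(u_i,y_i)$. The agents seek the minimizer $u^*$ of
$$J(u)=\Phi(u,Gu+Hq),\qquad\text{for which}\quad\nabla J=\nabla_u\Phi+G^\top\nabla_y\Phi .$$
A controller is *$\gamma$-accurate* if, for all costs satisfying Assumption 2, all $q$ and all initial conditions, $u^k$ converges to a point $\bar u$ with
$$\|\nabla J(\bar u)\|\le\gamma\,\|\nabla_y\Phi(\bar u,G\bar u+Hq)\|.\tag{2}$$
It is *exact* if it is $0$-accurate.

**Remark 2 (Meaning of the accuracy).** Let $\Pi^\top=[\,I\ \ G^\top]$, $v=\bar u-u^*$ and $g^*=\|\nabla_y\Phi(u^*,Gu^*+Hq)\|$. Condition (2) gives
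$$\nu\|\Pi v\|^2\le v^\top\nabla J(\bar u)\le\gamma\|\Pi v\|\,(g^*+L\|\Pi v\|).$$
Hence $\|v\|\le\gamma g^*/(\nu-\gamma L)$ when $\gamma<\nu/L$. Conversely, $\|v\|\le\varepsilon g^*$ with $\varepsilon L\|\Pi\|\le1/2$ implies (2) with $\gamma=2\varepsilon L\|\Pi\|^2$. Thus $\gamma$ measures a relative distance to the optimizer.

Regularity is imposed only for the *test costs*
$$\Phi_i(u_i,y_i)=\tfrac\nu2\big(\|u_i\|^2+\|y_i\|^2\big)-a_i^\top u_i+\lambda_i^\top y_i,\qquad\theta_i=(a_i,\lambda_i).\tag{3}$$
A controller is *regular* if two conditions hold for these costs:

1. The functions of agent $i$ are $C^1$ jointly in their arguments and $\theta_i$.
2. For $\theta=0$ and $q=0$, the period map has a fixed point at which its Jacobian is Schur.

**Remark 3 (Scope).** The model allows nonlinear messages, time multiplexing and several communication rounds per sample. It excludes controllers that need a special initialization, keep dithering the plant, or encode data discontinuously. A cost that depends on other agents' inputs, as allowed in [1], is covered when those inputs are part of $y_i$.

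## III. Design of the Controller

### A. Matrices carried by a graph

For $S\subseteq\mathcal V$, let $P_S$ and $Q_S$ be the coordinate projectors onto the outputs and inputs of the agents in $S$. For $X\in\mathbb R^{p\times m}$, define
$$\partial_SX=P_SX-XQ_S=\begin{bmatrix}0&X_{S,S^c}\\-X_{S^c,S}&0\end{bmatrix},$$
where the agents in $S$ are listed first. This matrix records the couplings between $S$ and its complement. We write $P_i,Q_i,\partial_i$ when $S=\{i\}$.

Fix any reference orientation of $\mathcal G$. Let $\iota_{ie}$ equal $1$ at the tail of $e$, $-1$ at its head, and $0$ elsewhere.

**Definition (Carried matrix).** The graph $\mathcal G$ *carries* $\hat G\in\mathbb R^{p\times m}$ if there are matrices $F_e$ of rank at most one such that
$$\partial_i\hat G=\sum_{e\in\mathcal E}\iota_{ie}F_e\qquad\text{for all }i\in\mathcal V.\tag{4}$$

Equation (4) is Kirchhoff's current law for a matrix-valued flow, with rank in the role of capacity. The property is preserved by adding a block-diagonal matrix to $\hat G$. It is also preserved by multiplying $\hat G$ on either side by a block-diagonal matrix, whose blocks may be rectangular.

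Consider variables $a\in\mathbb R^m$, $\lambda\in\mathbb R^p$ and $\mu\in\mathbb R^{\mathcal E}$. A homogeneous linear equation is *local to agent $i$* if it involves only $a_i$, $\lambda_i$ and the values $\mu_e$ of the channels at $i$. In a system of local equations, each equation is assigned to one agent to which it is local.

**Lemma 3.1 (Flows, local equations and stable iterations).** The following are equivalent.

(a) $\mathcal G$ carries $\hat G$.

(b) There is a system of local equations that is solvable for $\mu$ if and only if $a=\hat G^\top\lambda$.

(c) After possibly discarding some channels, there is a square system $\Omega\xi=\Psi\lambda$ of local equations in $\xi=(a,\mu)$ with these properties: $\Omega$ is invertible and has no zero on its diagonal, the solution satisfies $a=\hat G^\top\lambda$, and $I-\Gamma\Omega$ is Schur for some real diagonal $\Gamma$.

*Proof.* The argument has four steps.

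*1) From (a) to (b).* Write $F_e=v_ew_e^\top$ and assign to agent $i$ the local equations
$$\hat G^\top P_i\lambda-Q_ia-\sum_e\iota_{ie}w_e\mu_e=0.\tag{5}$$
Summing over $i$ gives $a=\hat G^\top\lambda$. Conversely, if $a=\hat G^\top\lambda$, the transpose of (4) shows that $\mu_e=v_e^\top\lambda$ solves (5).

*2) From (b) to a square system.* Suppose that some $\mu^0\neq0$ solves the system with $(a,\lambda)=0$, and choose $e$ with $\mu^0_e\ne0$. Any solution can be shifted by a multiple of $\mu^0$ to make $\mu_e=0$. We may therefore substitute $\mu_e=0$ and discard $e$ without losing (b).

After finitely many such steps, every $\lambda$ admits exactly one solution $\xi$. The coefficient matrix of $\xi$ then has full column rank. Selecting a basis of its rows gives a square invertible system $\Omega\xi=\Psi\lambda$ with the same solution.

*3) Stabilization.* Expand $\det\Omega$ along the last column. Some entry of that column is nonzero and has a nonzero cofactor. Move its row to the last position and repeat on the leading submatrix. After this reordering of the equations, all diagonal entries and all leading principal minors are nonzero.

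We construct $\Gamma$ by the argument of Fisher and Fuller [16], using induction on the size. Size one is immediate. Let $\Omega'$ be the leading submatrix, let $I-\Gamma'\Omega'$ be Schur, and put $\Gamma=\operatorname{diag}(\Gamma',t)$. At $t=0$, the eigenvalues of $\Gamma\Omega$ are those of $\Gamma'\Omega'$ and a simple zero.

For small $t$, the zero becomes a small real eigenvalue $\zeta(t)$, and the product of the others stays close to $\det(\Gamma'\Omega')\ne0$. Since $\det(\Gamma\Omega)=t\det\Gamma'\det\Omega$, one choice of the sign of $t$ gives $\zeta(t)>0$. Then $I-\Gamma\Omega$ is Schur, which proves (c).

*4) From (c) to (a).* Let $R\xi=a$. For all $\xi$ and $\lambda$,
$$R\Omega^{-1}(\Psi\lambda-\Omega\xi)=\hat G^\top\lambda-a.$$
Write the left side as $\sum_i\psi_i$, where $\psi_i$ is the contribution of the equations of agent $i$. The variables $a_i,\lambda_i$ occur only in $\psi_i$. Each $\mu_e$ occurs only at the two endpoints of $e$, with coefficients that must cancel. Hence $\psi_i$ equals the left side of (5) for some vectors $w_e$.

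At the solution, every $\psi_i$ vanishes, $a=\hat G^\top\lambda$, and $\mu_e=v_e^\top\lambda$ for some vectors $v_e$. Since $\lambda$ is arbitrary, (4) holds with $F_e=v_ew_e^\top$ on the retained channels and $F_e=0$ on the others. ∎

### B. The control law

Suppose $\mathcal G$ carries $\hat G$, and take $\Omega,\Psi,\Gamma$ from Lemma 3.1(c). With $\xi^k=(a^k,\mu^k)$ and a stepsize $\eta>0$, the controller is
$$\begin{aligned}\xi^{k+1}&=\xi^k-\Gamma\big(\Omega\xi^k-\Psi\nabla_y\Phi(u^k,y^k)\big),\\u_i^{k+1}&=u_i^k-\eta\big(\nabla_{u_i}\Phi_i(u_i^k,y_i^k)+a_i^k\big).\end{aligned}\tag{6}$$

The agent that owns equation $l$ stores and updates $\xi_l$. Because $\Omega_{ll}\ne0$, this variable is an entry of its own $a_i$ or the value of one of its channels. In the second case, the agent sends $\xi_l$ over that channel. Every variable in its equations is then stored, received or computed locally. Thus (6) is a controller on $\mathcal G$ with $\tau=1$.

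## IV. Convergence Analysis and Optimal Error Bounds

### A. Asymptotic convergence

We first show that the accuracy of (6) is bounded by the error of the carried model. The proof combines standard timescale separation [3] with monotonicity of an approximate gradient, as in [8], [17].

**Theorem 4.1 (Convergence).** Let Assumptions 1–2 hold, and let $\mathcal G$ carry a matrix $\hat G$ with $\|G-\hat G\|\le\gamma<\nu/L$. There is $\bar\eta>0$, independent of $q$ and of the particular costs, such that for $0<\eta\le\bar\eta$ the closed loop (1), (6) has a globally exponentially stable equilibrium. The controller is regular and $\gamma$-accurate.

*Proof.* We identify the equilibrium and then bound the fast and slow variables. All constants are independent of $q$ and of the particular costs.

*1) The equilibrium.* Put $\lambda(u)=\nabla_y\Phi(u,Gu+Hq)$ and
$$\varphi(u)=\nabla J(u)+(\hat G-G)^\top\lambda(u).$$
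For $v=u-u'$ and $\alpha=\nu-\gamma L>0$,
$$v^\top\big(\varphi(u)-\varphi(u')\big)\ge\nu\|\Pi v\|^2-\gamma L\|v\|\,\|\Pi v\|\ge\alpha\|v\|^2.$$
The map $\varphi$ is also Lipschitz, say with constant $\ell$. For $\eta\le\alpha/\ell^2$, the map $u\mapsto u-\eta\varphi(u)$ is therefore a contraction with factor $1-\eta\alpha/2$. Its fixed point $\bar u$ satisfies $\nabla J(\bar u)=(G-\hat G)^\top\lambda(\bar u)$, which implies (2).

*2) The fast variables.* Let $K=I-\Gamma\Omega$ and
$$\tilde x=x-(I-A)^{-1}(Bu+Eq),\qquad\tilde\xi=\xi-\Omega^{-1}\Psi\lambda(u).$$
Then $y=Gu+Hq+C\tilde x$. Choose norms $|\cdot|_A$ and $|\cdot|_K$ in which $A$ and $K$ contract by a factor $\rho_0<1$. Writing $+$ for the next step, Lipschitz continuity gives a constant $c_0>0$ with
$$\begin{aligned}|\tilde x^+|_A&\le\rho_0|\tilde x|_A+c_0\|u^+-u\|,\\|\tilde\xi^+|_K&\le\rho_0|\tilde\xi|_K+c_0|\tilde x|_A+c_0\|u^+-u\|.\end{aligned}$$
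Set $\rho=(1+\rho_0)/2$ and $V_f=|\tilde x|_A+c_0^{-1}(\rho-\rho_0)|\tilde\xi|_K$. Then
$$V_f^+\le\rho V_f+(c_0+1)\|u^+-u\|.$$

*3) Combining the estimates.* Let $V_u=\|u-\bar u\|$. Since $R\Omega^{-1}\Psi=\hat G^\top$, the increment $u^+-u$ differs from $-\eta\varphi(u)$ by at most a constant times $\eta V_f$. Also $\|\varphi(u)\|\le\ell V_u$. Hence, for some $c>0$,
$$V_u^+\le(1-\eta\alpha/2)V_u+c\eta V_f,\qquad V_f^+\le\rho V_f+c\eta(V_u+V_f).$$
The function $V=V_u+\frac{\alpha}{4c}V_f$ satisfies $V^+\le(1-\eta\alpha/4)V$ whenever
$$\eta\le\bar\eta:=\min\Big\{\frac{\alpha}{\ell^2},\ \frac{1-\rho}{c+4c^2/\alpha+\alpha/4}\Big\}.$$
This proves global exponential stability. For the test costs, (6) is linear in its arguments and $\theta$, so it is regular. ∎

### B. The internal model principle

The main result states that no regular controller is more accurate than the best controller of the form (6).

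**Theorem 4.2 (Attainable accuracy).** Let Assumptions 1–2 hold, and let $0\le\gamma<\nu/L$. A regular $\gamma$-accurate controller on $\mathcal G$ exists if and only if $\mathcal G$ carries a matrix $\hat G$ with
$$\|G-\hat G\|\le\gamma.$$
In particular, a regular exact controller exists if and only if $\mathcal G$ carries $G$.

*Proof.* Theorem 4.1 gives sufficiency. For necessity, we study the changes of the costs that leave the steady-state input unchanged to first order. The plant transmits nothing about such changes, so the channels alone must certify them. Take $q=0$ and the test costs (3).

*1) Steady states.* By regularity and the implicit function theorem, the period map has a fixed point that is a $C^1$ function of $\theta$ near $0$. The trajectory starting there is periodic. Its input converges, so it is a constant $\bar u(\theta)$. Since $A$ is Schur, its plant state is constant too, and its output is $G\bar u(\theta)$. Condition (2) reads
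$$\|\nu(I+G^\top G)\bar u(\theta)-a+G^\top\lambda\|\le\gamma\,\|\nu G\bar u(\theta)+\lambda\|.\tag{7}$$
For every $v$ we have $\|(I+G^\top G)v\|^2\ge\|v\|^2+2\|Gv\|^2$. Since $\gamma<1$, it follows from (7) that $\bar u(0)=0$.

*2) Extracting the model.* Let $\mathcal K\subseteq\mathbb R^{m+p}$ be the kernel of the derivative of $\bar u$ at $0$. Its dimension is at least $p$. For $\theta=(a,\lambda)\in\mathcal K$, apply (7) to $t\theta$, divide by $t$, and let $t\downarrow0$. This gives
$$\|G^\top\lambda-a\|\le\gamma\|\lambda\|\qquad\text{on }\mathcal K.\tag{8}$$
Thus $(a,\lambda)\mapsto\lambda$ is injective on $\mathcal K$, and by dimension it is onto $\mathbb R^p$. Therefore
$$\mathcal K=\{(a,\lambda):a=\hat G^\top\lambda\}$$
for some matrix $\hat G$, and (8) gives $\|G-\hat G\|\le\gamma$.

*3) The graph carries the model.* Linearize all the agents' functions along the periodic trajectory for $\theta=0$. Say that agent $i$ *accepts* $(\theta,\mu)$ if there is a state perturbation $\delta s_i$ with the following property. When the linearized agent starts from $\delta s_i$, has parameter $\theta_i$, measures zero and receives the incoming entries of $\mu$, it

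- applies zero input throughout the period,
- sends the outgoing entries of $\mu$, and
- returns to $\delta s_i$.

Eliminating $\delta s_i$ from these linear conditions describes acceptance by equations local to $i$.

If $\theta\in\mathcal K$, differentiate the periodic trajectory in the direction $\theta$. The inputs and outputs have zero derivative. All agents therefore accept $(\theta,\mu)$, where $\mu$ is the derivative of the channel values.

Conversely, suppose all agents accept $(\theta,\mu)$. Start the linearized closed loop from $\delta x=0$ and the corresponding $\delta s_i$. By induction along the schedule, all inputs and measurements vanish and the channel values equal $\mu$. Hence $(0,\delta s)$ is a fixed point of the linearized period map with parameter $\theta$. This fixed point is unique because the Jacobian is Schur. It must therefore be the derivative of the fixed point of Step 1 in the direction $\theta$. Its input is zero, so $\theta\in\mathcal K$.

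The acceptance equations thus satisfy Lemma 3.1(b), and $\mathcal G$ carries $\hat G$. ∎

The criterion depends on the plant only through $G$. Within this class of controllers, neither nonlinear messages nor knowledge of the plant dynamics reduces the communication needed per period.

**Remark 4 (Linear controllers with nonunique equilibria).** Suppose that, for the test costs, the agents' functions are jointly linear in their arguments and $\theta_i$. The Schur condition can then be replaced by the existence of a fixed point for every $\theta$. Define $\mathcal K$ as the subspace of parameters that admit a fixed point with zero input. A linear selection of fixed points gives $\dim\mathcal K\ge p$. Inequality (8) follows directly from (2), and Step 3 no longer needs uniqueness. This covers linear saddle-point controllers with nonunique multipliers.

Let $c(S)$ be the number of channels between $S$ and its complement.

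**Corollary 4.3 (Cuts, trees and physical couplings).** Let Assumptions 1–2 hold.

(i) If a regular controller is $\gamma$-accurate with $\gamma<\nu/L$, then $\gamma\ge\sigma_{c(S)+1}(\partial_SG)$ for every $S$.

(ii) Let $\mathcal G$ be a tree whose links consist of parallel channels. A regular exact controller exists if and only if
$$c(S)\ge\operatorname{rank}G_{S,S^c}+\operatorname{rank}G_{S^c,S}$$
whenever $S$ is one side of a link.

(iii) Let the state be partitioned among the agents so that $B,C,D$ are block diagonal. A regular exact controller exists if every pair $i\ne j$ is joined by at least $\operatorname{rank}A_{ij}+\operatorname{rank}A_{ji}$ channels.

*Proof.* Summing (4) over $S$ gives $\operatorname{rank}\partial_S\hat G\le c(S)$. Since $\|\partial_S(G-\hat G)\|\le\|G-\hat G\|$, claim (i) and necessity in (ii) follow.

On a tree, send the flow $\partial_SG$ out of $S$ across each link. This satisfies conservation because $\partial_SG=\sum_{i\in S}\partial_iG$ and $\partial_{\mathcal V}G=0$. Splitting each link flow into rank-one terms proves (ii).

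For (iii), let $Z_i$ project onto the state of agent $i$, and let $X=(I-A)^{-1}$. The identity $Z_iX-XZ_i=X(Z_iA-AZ_i)X$ gives
$$\partial_iG=\sum_{j\ne i}CX\,(Z_iAZ_j-Z_jAZ_i)\,XB.$$
Each summand changes sign when $i$ and $j$ are exchanged, and has rank at most $\operatorname{rank}A_{ij}+\operatorname{rank}A_{ji}$. This is the required flow. ∎

The rank condition in (ii) is familiar for linear realizations on trees [13]. Theorem 4.2 makes it necessary for nonlinear feedback controllers as well.

With no channels, the carried matrices are exactly the block-diagonal ones. Taking the block-diagonal part does not increase the spectral norm, so the error of the diagonal model of [8] is within a factor two of the smallest possible.

## V. Communication Thresholds

### A. General plants with scalar agents

The degree of an agent in $\mathcal G$ counts the numbers it sends or receives per period. We now determine how small the maximum degree can be when the graph is chosen freely.

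**Theorem 5.1 (Square-root law).** Let Assumptions 1–2 hold, with $m_i=p_i=1$ for all $i$.

(i) There are graphs of maximum degree $(2+o(1))\sqrt N$, as $N\to\infty$, on which every plant has a regular exact controller. If $N=b^2+b+1$ for a prime power $b$, degree at most $2\sqrt N+3$ suffices.

(ii) For Lebesgue-almost every $G$, no graph of maximum degree less than $2\sqrt N-2$ admits a regular exact controller.

(iii) Fix $0<\kappa<\nu/(3L)$, and let $G=I+\kappa N^{-1/2}\Xi$, where $\Xi$ has independent uniform $\pm1$ entries. With probability tending to one, a regular $3\kappa$-accurate controller exists with no channels, while no graph of maximum degree at most $\frac12\sqrt{N/\log_2N}$ admits a regular $\kappa/2$-accurate controller.

*Proof.* The first two steps construct the graph. The last two count the matrices that a graph can carry.

*1) Factorization near the identity.* Let $\mathcal B_1,\dots,\mathcal B_N\subseteq\mathcal V$ be sets such that every pair of agents lies in one of them. Let $X_h$ range over the matrices that agree with $I$ outside $\mathcal B_h\times\mathcal B_h$. The derivative of the product $X_N\cdots X_1$ at $(I,\dots,I)$ is
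$$(\delta X_1,\dots,\delta X_N)\mapsto\sum_h\delta X_h,$$
which is onto $\mathbb R^{N\times N}$. These products therefore cover a neighborhood of $I$. For every $G$ there is thus $\varepsilon>0$ with
$$X_N\cdots X_1=I+\varepsilon G^\top.$$

For each $j$, lay a route of channels that starts at agent $j$, visits the agents $h$ with $j\in\mathcal B_h$ in increasing order, and returns to $j$. Agent $j$ requires the first value on this route to be $\lambda_j$ and the last to be $\lambda_j+\varepsilon a_j$. Agent $h$ requires its outgoing values on the routes in $\mathcal B_h$ to be obtained from the incoming ones by the corresponding block of $X_h$. If a first or last hop joins $j$ to itself, we substitute its prescribed value and omit the channel.

These local equations are solvable exactly when $a=G^\top\lambda$. By Lemma 3.1, the graph carries $G$. The graph does not depend on $G$, and its maximum degree is at most $2\max_h|\mathcal B_h|+2$.

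*2) Choosing the sets.* If $N=b^2+b+1$, take the $N$ lines of a projective plane of order $b$. Each has $b+1\le\sqrt N+\frac12$ points.

For general large $N$, let $b$ be the largest prime with $b^2+b\le N$. The prime number theorem gives $b=(1-o(1))\sqrt N$, so $s=\lceil(N-b^2)/b\rceil=o(b)$. Place one agent at each point of $\mathbb F_b^2$. Place the remaining agents at distinct points of $s$ parabolas of the form $z_2=z_1^2+\text{const}$.

A line meets each parabola at most twice, so it contains at most $b+2s$ agents. The $b^2+b$ lines cover all pairs of agents. Use them as the sets $\mathcal B_h$, leaving the remaining sets empty. Theorem 4.2 now gives (i).

*3) Counting parameters.* Suppose a graph of maximum degree $\Delta$ carries $\hat G$, and take the square system of Lemma 3.1(c). The equations of an agent are independent and involve at most $\Delta+2$ variables. Put them in reduced row echelon form, which preserves the solution and the invertibility of $\Omega$. If the agent has $k$ equations, at most $k(\Delta+2-k)\le(\Delta+2)^2/4$ coefficients remain free.

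There are at most $N^{N\Delta}2^{N(\Delta+2)}$ choices of the retained graph and the pivot positions. For each choice, $\hat G^\top=R\Omega^{-1}\Psi$ is a rational function of at most $N(\Delta+2)^2/4$ parameters. If $\Delta<2\sqrt N-2$, this number is less than $N^2$. The carried matrices then form a null set, and Theorem 4.2 gives (ii).

*4) Counting sign patterns.* We use Warren's bound [18] in the form given in [19]: $M$ real polynomials of degree at most $d\ge1$ in $t\le M$ variables take at most $(8\mathrm e dM/t)^t$ sign patterns in $\{-1,0,1\}^M$.

Take $\Delta=\lfloor\frac12\sqrt{N/\log_2N}\rfloor$. By Cramer's rule, the entries of $(\det\Omega)^2\hat G$ are polynomials in the parameters of degree at most $d=N(\Delta+2)$. They have the same signs as the entries of $\hat G$. Apply the bound with $M=N^2$ and
$$t=\lceil N(\Delta+2)^2/4\rceil=(1+o(1))\frac{N^2}{16\log_2N}.$$
Here $8\mathrm e dM/t\le16\mathrm e N^2$, and Step 3 involves $2^{o(N^2)}$ choices. Thus the matrices carried by all graphs of maximum degree at most $\Delta$ have at most $2^{(1/8+o(1))N^2}$ sign patterns.

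Suppose $\hat G$ is such a matrix and $\|G-\hat G\|\le\kappa/2$. Then $\hat\Xi=\sqrt N(\hat G-I)/\kappa$ is carried too, and in the Frobenius norm
$$\|\Xi-\hat\Xi\|_F^2\le N\|\Xi-\hat\Xi\|^2\le N^2/4.$$
Each sign mismatch contributes at least one to the left side. Hence $\Xi$ differs from one of the counted patterns in at most $N^2/4$ entries. By the binary entropy bound, at most $2^{0.82N^2}$ sign matrices are this close to a given pattern. The event therefore has probability at most $2^{(0.125+0.82-1+o(1))N^2}$, which tends to zero.

Finally, $\|\Xi\|/\sqrt N\to2$ in probability [20]. The model $\hat G=I$ needs no channels and has error at most $3\kappa$ with probability tending to one. Theorem 4.2 gives (iii). ∎

The cut bound does not detect this threshold. Indeed, $\operatorname{rank}\partial_SG\le2\min\{|S|,N-|S|\}$. A bounded-degree expander with each edge repeated a bounded number of times has at least this many channels across every cut.

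Projective planes were used to organize parallel matrix computations by Karmarkar [21]. The factorization in Step 1 lets one route both distribute $\lambda_j$ and collect $a_j$, which is what matches the constant in (ii).

### B. Plants with a global output

We return to the architecture of [1], in which all agents measure the same output. Every block row of $G$ is then the same matrix $[G_1\ \cdots\ G_N]$. Let $r\ge1$ be its rank. We treat the case where every $G_j$ also has rank $r$, as when all agents contribute to a total power or to a centroid.

We use three classical results on multigraphs [22].

- **Nash-Williams.** Every $2r$-edge-connected graph has an orientation in which at least $r$ arcs enter every nonempty proper vertex set.
- **Edmonds.** Such an orientation contains, for every root, $r$ arc-disjoint spanning trees directed away from that root.
- **Tutte and Nash-Williams.** A graph has $k$ edge-disjoint spanning trees if and only if every partition of its vertices into $h$ parts has at least $k(h-1)$ crossing edges.

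**Theorem 5.2 (Small error versus zero error).** Let Assumptions 1–2 hold, with a global output and $\operatorname{rank}G_j=r$ for all $j$.

(i) Regular $\gamma$-accurate controllers exist for all $\gamma>0$ if and only if $\mathcal G$ is $2r$-edge-connected.

(ii) A regular exact controller exists if and only if $\mathcal G$ has $2r$ edge-disjoint spanning trees.

*Proof.* Let $\Sigma=\mathbf 1\mathbf 1^\top\otimes I_r$. Factor $G_j=UV_j$, with $U$ of full column rank $r$ and each $V_j$ of full row rank $r$. Each of $G$ and $\Sigma$ is then obtained from the other by block-diagonal multiplications. By Theorem 4.2, it suffices to decide when $\Sigma$ is a limit of carried matrices and when it is carried.

*1) Arbitrarily small error.* For nonempty proper $S$, the matrix $\partial_S\Sigma$ has rank $2r$. It cannot be a limit of matrices of smaller rank, so $2r$-edge-connectivity is necessary.

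For sufficiency, take the Nash-Williams orientation. We choose generic coefficients, as in algebraic network coding [23]. Given vectors $\alpha_e,\beta_e\in\mathbb R^r$, define
$$(\Lambda z)_i=\sum_{e:\,j\to i}\alpha_e\beta_e^\top(z_i-z_j).$$
Let $\Lambda^{(v)}$ be $\Lambda$ without block row and block column $v$. Take Edmonds' trees rooted at $v$. Set $\alpha_e$ and $\beta_e$ equal to the $l$-th coordinate vector on the $l$-th tree, and to zero off the trees. For this choice $\Lambda^{(v)}$ is invertible, since its kernel equations propagate $z_v=0$ along each tree.

Thus each $\det\Lambda^{(v)}$ is a nonzero polynomial in the coefficients. Fix coefficients for which all $N$ determinants are nonzero. Then $\Lambda$ has rank $r(N-1)$ and kernel $\operatorname{im}\Sigma$.

Let the $r$ rows of $[Y_1\ \cdots\ Y_N]$ span the left kernel of $\Lambda$. A left null vector whose block $v$ vanishes must be zero, because $\Lambda^{(v)}$ is invertible. Hence every $Y_v$ is invertible. The matrix $\Lambda'=\operatorname{diag}(Y_i)\Lambda$ has kernel $\operatorname{im}\Sigma$ and satisfies $\Sigma\Lambda'=0$. It therefore maps $\ker\Sigma$ bijectively onto itself, and as $\delta\downarrow0$,
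$$T_\delta:=N\delta(\delta I+\Lambda')^{-1}=\Sigma+O(\delta).$$

The relation $a=T_\delta\lambda$ is expressed by the local equations
$$\mu_e=\beta_e^\top a_j\quad(e:j\to i),\qquad\quad\delta a_i+Y_i\sum_{e:\,j\to i}\alpha_e(\beta_e^\top a_i-\mu_e)=N\delta\lambda_i .$$
By Lemma 3.1, $T_\delta^\top$ is carried, which proves (i).

*2) Sufficiency for zero error.* Use two trees for each of the $r$ coordinates. One accumulates the sum at a root, and the other distributes it. This is the standard reduce-and-broadcast scheme; see [24]. Its equations satisfy Lemma 3.1(b).

*3) Necessity for zero error.* Let (4) hold for $\Sigma$, with $F_e=v_ew_e^\top$. Choose distinct real numbers $\pi_i$, so that every $d_e=\sum_i\pi_i\iota_{ie}$ is nonzero. For $z,z'\in\ker\Sigma$ we have $z'^\top(\partial_i\Sigma)z=0$. Multiplying (4) by $\pi_i$ and summing over $i$ gives
$$\sum_ed_e\,(v_e^\top z')(w_e^\top z)=0.\tag{9}$$

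The map $z\mapsto(w_e^\top z)_e$ is injective on $\ker\Sigma$. Indeed, if it vanishes at $z$, then (4) gives $\Sigma Q_iz=0$, so $z_i=0$ for every $i$. By symmetry, $z'\mapsto(d_ev_e^\top z')_e$ is also injective on $\ker\Sigma$. By (9), the two images are orthogonal subspaces of $\mathbb R^{\mathcal E}$, each of dimension $r(N-1)$. Thus $|\mathcal E|\ge2r(N-1)$.

Now take a partition into $h$ parts. Sum (4) over each part, and keep the block row and block column of one representative per part. The contracted graph carries the $h$-agent version of $\Sigma$, so it has at least $2r(h-1)$ channels. The theorem of Tutte and Nash-Williams completes the proof. ∎

For example, take $r=1$ and a ring of $N\ge3$ agents with one channel per link. Every positive accuracy is attainable, but no regular controller is exact, because $N<2(N-1)$.

For comparison, F-DGD uses $2m\ge2Nr$ channels per link in this setting. For the costs of Assumption 2, Theorem 5.2 gives exact convergence with $2r$ channels on each link of a single spanning tree.

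## VI. Conclusions

For stable linear plants with smooth, strongly convex local costs, a regular distributed controller can be exact precisely when its communication graph carries the steady-state gain. For accuracies below $\nu/L$, the distance to the carried matrices determines the attainable error. This principle gives explicit conditions on trees, the threshold $2\sqrt N$ for generic scalar agents, and distinct thresholds for small and zero error when every agent can fully move a shared output.

These results concern steady-state accuracy over noiseless real-valued channels. The constructions may need small stepsizes or large gains, and we have not optimized their speed or their sensitivity to noise. Finding the best convergence rate for a given graph remains open, as does closing the $\sqrt{\log N}$ gap between parts (i) and (iii) of Theorem 5.1.
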